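# Comparison Theorems for the Preconditioned AOR Iterative Method with Parameters Larger than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison theorems for the AOR method with a preconditioner $I+(-\alpha_{ik}a_{ik})_{i\ne k}$ usually assume $\alpha_{ik}\le 1$, or another condition that keeps the preconditioned matrix a $Z$-matrix. We prove comparison theorems without such a condition. Let $A$ be a nonsingular $M$-matrix with unit diagonal, let $0\le\gamma\le1$ and $0<\omega\le1$, and let $\tau>0$ be the spectral radius of the unpreconditioned iteration with $\omega=1$. Preconditioning does not increase the spectral radius if $0\le\alpha_{ik}\le 2/(1+\tau)$, with a smaller explicit bound at certain positions determined by the pattern of the preconditioner. As bounds valid for all orders and patterns, both are best possible for every $\gamma,\omega,\tau$. For the first-column preconditioner, irreducible $Z$-matrices with $a_{i1}a_{1i}<1$, and $0\le\gamma\le\omega<1$, we extend the three-part comparison theorem of Liu and Chen to an interval beyond one that does not depend on the spectral radius. Convergence theorems for complex $H$-matrices follow.

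## 1. Introduction

Linear systems with $M$- and $H$-matrices arise from discretized differential equations, Markov chains and complementarity problems [1, 2]. Consider

$$Ax=b,\qquad A=(a_{ij})=I-L-U, \tag{1.1}$$

where $A$ has order $n\ge2$ and $L,U$ are strictly lower and strictly upper triangular. The AOR method of Hadjidimos [3] has the iteration matrix

$$T_{\gamma,\omega}=(I-\gamma L)^{-1}[(1-\omega)I+(\omega-\gamma)L+\omega U]. \tag{1.2}$$

The pairs $(\gamma,\omega)=(0,1)$ and $(1,1)$ give the Jacobi and Gauss-Seidel methods.

Let $E$ be a set of off-diagonal positions, called the *pattern*, and let $\alpha_{ik}\ge0$ be parameters that vanish outside $E$. Put

$$P=I+Q,\qquad Q=(-\alpha_{ik}a_{ik}),\qquad PA=\widetilde D-\widetilde L-\widetilde U, \tag{1.3}$$

with $\widetilde D$ diagonal and $\widetilde L,\widetilde U$ strictly lower and strictly upper triangular. If $\widetilde D$ is nonsingular, the AOR method for $PAx=Pb$ has the iteration matrix

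$$\widetilde T_{\gamma,\omega}=(\widetilde D-\gamma\widetilde L)^{-1}[(1-\omega)\widetilde D+(\omega-\gamma)\widetilde L+\omega\widetilde U]. \tag{1.4}$$

Milaszewicz [4] took $E$ to be the first column, with all parameters equal to one. Hadjidimos, Noutsos and Tzoumas [5] introduced the parameters $\alpha_i=\alpha_{i1}$; we denote their preconditioner by $P(\alpha)$. Liu and Chen [6, Theorem 3.3] considered $P(\alpha)$ for irreducible $Z$-matrices with $a_{i1}a_{1i}<1$, assuming $0\le\gamma\le\omega\le1$, $\omega\ne0$, $\gamma\ne1$ and $0<\alpha_i<1$. They proved that $\rho(\widetilde T_{\gamma,\omega})-\rho(T_{\gamma,\omega})$ has the same sign as $\rho(T_{\gamma,\omega})-1$. They also observed numerically that values $\alpha_i>1$ can accelerate the iteration, and left the choice of parameters open.

Wang and Song [7] treated arbitrary patterns with $0\le\alpha_{ik}\le1$. Salkuyeh, Hasani and Beik [8] showed that, under suitable hypotheses, $I+L+U$ is the best member of that class. The most general comparison theorems we know are those of Song [9, Theorems 3.1–3.3]. They allow any $Q\ge0$ with zero diagonal, for $0\le\gamma\le1$ and $0<\omega\le1$, provided that $PA$ is a $Z$-matrix with positive diagonal. For the first column, and for the superdiagonal pattern of Gunawardena, Jain and Snyder [10], this proviso fails as soon as a parameter attached to a nonzero entry exceeds one.

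Larger parameters have mainly been studied by showing that $PA$ remains diagonally dominant or an $H$-matrix; see Kohno et al. [11], Kotakemori, Niki and Okamoto [12], and [6, Section 4]. That argument proves convergence but does not compare rates. Kohno and Niki [13] discuss comparison for the Gauss-Seidel method with $I+\beta U$, for irreducible diagonally dominant $Z$-matrices and under further restrictions on $\beta$.

Here $PA$ is not required to be a $Z$-matrix. We obtain the following results.

1. For nonsingular $M$-matrices, $0\le\gamma\le1$, $0<\omega\le1$ and any pattern, we give explicit bounds on the parameters under which $\rho(\widetilde T_{\gamma,\omega})\le\rho(T_{\gamma,\omega})$ (Theorem 3.3). For the first column and for all upper triangular patterns, the bound is $2/(1+\tau)>1$, where $\tau=\rho(T_{\gamma,1})>0$.

2. The bounds cannot be increased in general, whatever $\gamma,\omega,\tau$ may be. For the Gauss-Seidel method, and for the Jacobi method with $n\ge3$, they cannot be increased at any position of any pattern (Theorem 3.4).

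3. Under the hypotheses of Liu and Chen on $A,\gamma,\omega$, their theorem holds on the interval
$$0<\alpha_i\le1+\frac{1-\omega}{3-\omega}\cdot\frac{1-a_{i1}a_{1i}}{1+a_{i1}a_{1i}}.$$
For $\omega<1$ this interval extends beyond one by an amount independent of $\tau$. The divergent case holds whenever $P(\alpha)A$ has a positive diagonal (Theorem 3.7).

4. For irreducible nonsingular $M$-matrices with $n\ge3$, $0\le\gamma<1$ and $0<\omega<1$, first-column parameters slightly larger than one are strictly better than every choice in $[0,1]^{n-1}$ (Theorem 3.8).

Section 2 collects definitions and tools. Section 3 contains the comparison theorems, Section 4 treats $H$-matrices, and Section 5 gives two examples.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise. Throughout, $A$ has unit diagonal and $0\le\gamma\le1$. We write $B=(b_{ij})=L+U$ and call $(i,k)$ an *arc* if $b_{ik}\ne0$. The entries of $A$ may be complex unless stated otherwise.

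**Definition 2.1.** The matrix $A=I-B$ is a *$Z$-matrix* if $B\ge0$, and an *$H$-matrix* if $\rho(|B|)<1$. It is a *nonsingular $M$-matrix* if it is both.

**Definition 2.2.** A triple $(i,k,j)$ is *descending* if $i>k>j$, or $k>j>i$, or $j>i>k$. A position $(i,k)\in E$ is *blocked* if there is a position $(k,j)\in E$ such that $(i,k,j)$ is descending. Otherwise it is *free*. For $0<\tau<1$ put

$$\sigma=\frac{\tau}{1-\gamma+\gamma\tau},\qquad 
\alpha^*_{ik}(\tau)=\begin{cases}2/(1+\tau),&(i,k)\text{ free},\\ 2/(1+\sigma),&(i,k)\text{ blocked}.\end{cases} \tag{2.1}$$

We have $\tau\le\sigma\le1$, and $\sigma<1$ when $\gamma<1$. If $E$ lies in one column, in one row, or in the strict upper triangle, then all its positions are free.

**Lemma 2.3** (Perron-Frobenius theory; see [1, 2]). *Let $X\ge0$ be square.*

(a) *$\rho(X)$ is an eigenvalue of $X$. If $X$ is irreducible, it is simple and has positive left and right eigenvectors.*

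(b) *If $|Y|\le X$, then $\rho(Y)\le\rho(X)$. The inequality is strict if $X$ is irreducible and $|Y|\ne X$.*

(c) *$\rho(X)<1$ if and only if $Xx<x$ for some $x>0$.*

Set $T_\gamma=T_{\gamma,1}$ and $\widetilde T_\gamma=\widetilde T_{\gamma,1}$. Then

$$T_{\gamma,\omega}=(1-\omega)I+\omega T_\gamma,\qquad \widetilde T_{\gamma,\omega}=(1-\omega)I+\omega\widetilde T_\gamma. \tag{2.2}$$

Let $\tau_A$ be the spectral radius of the nonnegative matrix $(I-\gamma|L|)^{-1}[(1-\gamma)|L|+|U|]$. For a $Z$-matrix and $0<\omega\le1$,

$$\rho(T_\gamma)=\tau_A,\qquad \rho(T_{\gamma,\omega})=1-\omega+\omega\tau_A. \tag{2.3}$$

For $z\in\mathbb C$ define

$$y=y(z)=\gamma+(1-\gamma)z,\qquad c_{ij}=c_{ij}(z)=\begin{cases}y,&j<i,\\ 1,&j=i,\\ z,&j>i.\end{cases}$$

The entries of $I-PA$ are $\widetilde b_{ij}=(1-\alpha_{ij})b_{ij}+\sum_k\alpha_{ik}b_{ik}b_{kj}$. Put

$$F(z)=y|L|+z|U|,\qquad \widetilde F(z)=\big(c_{ij}(z)\widetilde b_{ij}\big).$$

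Then $I-\widetilde F(z)=\widetilde D-y\widetilde L-z\widetilde U$, so $\det(I-\widetilde F(0))=\det\widetilde D$. If this number is nonzero, then

$$\det(I-\widetilde F(z))=\det\widetilde D\cdot\det(I-z\widetilde T_\gamma). \tag{2.4}$$

The nonzero eigenvalues of $\widetilde T_\gamma$ are therefore the reciprocals of the zeros of this determinant.

The next lemma is the classical device used to prove the Stein-Rosenberg theorem; compare [2].

**Lemma 2.4.**

(a) *If $t\ge0$ and $t\tau_A<1$, then $\rho(F(t))<1$. If $\tau_A>0$, then $\rho(F(1/\tau_A))=1$.*

(b) *$A$ is an $H$-matrix if and only if $\tau_A<1$.*

(c) *If $A$ is irreducible, then $\tau_A>0$, and $1/\tau_A$ is the only $t>0$ with $\rho(F(t))=1$.*

*Proof.* Apply (2.4) to $I-|B|$ with $Q=0$. It shows that $\det(I-F(t))\ne0$ for $0\le t<1/\tau_A$, and that this determinant vanishes at $1/\tau_A$ if $\tau_A>0$. For $t\ge0$, the number $\rho(F(t))$ is an eigenvalue of $F(t)$, depends continuously on $t$, and is zero at $t=0$. This proves (a). Part (b) follows because $\rho(F(t))$ is nondecreasing and $F(1)=|B|$.

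If $A$ is irreducible, its graph has a cycle, and every cycle uses an entry of $U$. Hence $\rho(F(t))$ is unbounded. It is strictly increasing by Lemma 2.3(b), which proves (c). □

## 3. Convergence Theorems for $Z$-Matrices

We begin with an arbitrary pattern. Taking absolute values in $PA$ would lose a cancellation that we need, so we estimate quantities attached to the arcs instead. The lemmas of this section allow complex entries.

**Lemma 3.1.** *Let $0<\tau<1$, $r=1/\tau$, and $0\le\alpha_{ik}\le\alpha^*_{ik}(\tau)$ on $E$. Let $x>0$ satisfy $F(r)x\le x$. Assume one of the following:*

(i) *$F(r)x<x$;*

(ii) *$A$ is irreducible, $\gamma<1$, $Q\ne0$, and $\alpha_{ik}<\alpha^*_{ik}(\tau)$ on $E$.*

*Then $\widetilde D$ is nonsingular and $\rho(\widetilde T_\gamma)<\tau$.*

*Proof.* By (2.4), it suffices to show that $I-\widetilde F(z)$ is nonsingular for $|z|\le r$. Suppose that $v=\widetilde F(z)v$ with $v\ne0$. Write $\bar c_{ij}=c_{ij}(r)$, so that $|c_{ij}|\le\bar c_{ij}$, and note that $y(r)=1/\sigma$. For each arc $(i,k)$ define

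$$w_{ik}=(1-\alpha_{ik})c_{ik}v_k+\alpha_{ik}\sum_jb_{kj}c_{ij}v_j. \tag{3.1}$$

The equation for $v$ becomes

$$v_i=\sum_kb_{ik}w_{ik}. \tag{3.2}$$

Substituting (3.2) for $v_k$ in the first term of (3.1) gives

$$w_{ik}=\sum_jb_{kj}g_{ikj},\qquad g_{ikj}=(1-\alpha_{ik})c_{ik}w_{kj}+\alpha_{ik}c_{ij}v_j. \tag{3.3}$$

By (3.2), some $w_{ik}$ is nonzero. Scale $v$ so that the maximum of $|w_{ik}|/(\bar c_{ik}x_k)$ over all arcs is one, and call an arc *tight* if it attains this maximum. Then

$$|v_i|\le\sum_k|b_{ik}||w_{ik}|\le(F(r)x)_i\le x_i. \tag{3.4}$$

We claim that, for consecutive arcs $(i,k)$ and $(k,j)$,

$$|g_{ikj}|\le\bar c_{ik}\bar c_{kj}x_j, \tag{3.5}$$

and that the inequality is strict under (ii) when $\alpha_{ik}>0$.

Checking the possible orders of the indices gives

$$c_{ik}c_{kj}=\begin{cases}y\,c_{ij},&(i,k,j)\text{ descending},\\ yz\,c_{ij},&j=i,\\ z\,c_{ij},&\text{otherwise}.\end{cases} \tag{3.6}$$

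Thus $h=\bar c_{ij}/(\bar c_{ik}\bar c_{kj})$ equals $\sigma$, $\sigma\tau$ or $\tau$, respectively. With $\alpha=\alpha_{ik}$, the triangle inequality gives

$$|g_{ikj}|\le(|1-\alpha|+\alpha h)\,\bar c_{ik}\bar c_{kj}x_j .$$

The factor $|1-\alpha|+\alpha h$ is at most one for $0\le\alpha\le2/(1+h)$. It is less than one if $h<1$ and $0<\alpha<2/(1+h)$. This proves the claim unless the triple is descending, $(i,k)$ is free, and $\alpha>1$.

In that remaining case $(k,j)\notin E$, so $w_{kj}=c_{kj}v_j$. By (3.3) and (3.6),

$$g_{ikj}=c_{ij}v_j\,[\alpha-(\alpha-1)y]=c_{ij}v_j\,[1+(\alpha-1)(1-\gamma)(1-z)].$$

Since $\alpha-1\le(r-1)/(r+1)$, the last bracket has modulus at most $1+(1-\gamma)(r-1)=1/\sigma$. Under (ii) this bound is strict. As $\bar c_{ij}/\sigma=\bar c_{ik}\bar c_{kj}$, the claim is proved.

It follows from (3.3) and (3.5) that $|w_{ik}|\le\bar c_{ik}(F(r)x)_k$. Under (i) no arc is tight, a contradiction.

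Under (ii), every vertex has an outgoing arc, so the strict form of (3.5) shows that a tight arc $(i,k)$ has $\alpha_{ik}=0$. Then $w_{ik}=c_{ik}v_k$, and tightness forces $|v_k|=x_k$. By (3.4), all arcs leaving $k$ are tight. Irreducibility now implies that every arc is tight. Hence $Q=0$, again a contradiction. □

**Lemma 3.2.** *Let $0<\tau<1$ and $\tau_A\le\tau$. If $0\le\alpha_{ik}\le\alpha^*_{ik}(\tau)$ on $E$, then $\widetilde D$ is nonsingular and $\rho(\widetilde T_\gamma)\le\tau$.*

*Proof.* Put $r=1/\tau$. Lemma 2.4 gives $\rho(F(r))\le1$. A diagonal entry of a nonnegative matrix does not exceed its spectral radius, so

$$|\widetilde b_{ii}|\le\frac2{1+\tau}\sum_k|b_{ik}b_{ki}|=\frac{2\tau\sigma}{1+\tau}\,(F(r)^2)_{ii}<1 .$$

Thus $\widetilde D$ is nonsingular. For $0<\theta<1$, the matrix $I-\theta B$ satisfies condition (i) of Lemma 3.1 for some $x>0$, by Lemma 2.3(c). Apply that lemma to $I-\theta B$, with the same parameters, and let $\theta\to1$. The spectral radius is continuous, so the result follows. □

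Our first main result is the following.

**Theorem 3.3.** *Let $A$ be a nonsingular $M$-matrix with unit diagonal, let $0\le\gamma\le1$ and $0<\omega\le1$, and suppose that $\tau=\rho(T_\gamma)>0$. If $0\le\alpha_{ik}\le\alpha^*_{ik}(\tau)$ on $E$, then $\widetilde T_{\gamma,\omega}$ is defined and*

$$\rho(\widetilde T_{\gamma,\omega})\le\rho(T_{\gamma,\omega})<1. \tag{3.7}$$

*The first inequality is strict if $A$ is irreducible, $\gamma<1$, $Q\ne0$, and $\alpha_{ik}<\alpha^*_{ik}(\tau)$ on $E$.*

*Proof.* Lemma 2.4(b) gives $\tau<1$. By (2.2),

$$\rho(\widetilde T_{\gamma,\omega})\le1-\omega+\omega\rho(\widetilde T_\gamma).$$

Now (3.7) follows from Lemma 3.2 and (2.3). For the strict inequality, apply Lemma 3.1(ii) with a positive eigenvector $x$ of $F(1/\tau)$. □

The bounds (2.1) are nonincreasing in $\tau$, so an upper estimate of $\tau$ may be used to choose the parameters. We next show that the bounds are sharp.

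**Theorem 3.4.** *Fix $0\le\gamma\le1$, $0<\omega\le1$ and $0<\tau<1$. In each of the following situations there is a nonsingular $M$-matrix with unit diagonal and $\rho(T_\gamma)=\tau$ for which $\widetilde D$ is singular or $\rho(\widetilde T_{\gamma,\omega})>\rho(T_{\gamma,\omega})$.*

(a) *$E$ is the superdiagonal, all its parameters equal a given $\alpha>2/(1+\tau)$, and $n$ is suitably chosen.*

(b) *$E$ is the subdiagonal, all its parameters equal a given $\alpha>2/(1+\sigma)$, and $n$ is suitably chosen.*

(c) *The method is Gauss-Seidel, or it is Jacobi and $n\ge3$. The order $n$, the pattern $E$, a position $(i,k)\in E$ and a value $\alpha_{ik}=\alpha>\alpha^*_{ik}(\tau)$ are given. The other parameters are suitably chosen in $[0,1]$.*

*In (a) and (b), $\widetilde D$ is nonsingular.*

*Proof.* Put $r=1/\tau$ and $\beta=\alpha-1$. If $\widetilde D$ is nonsingular, a zero of $\det(I-\widetilde F(z))$ in $(0,r)$ gives an eigenvalue $1-\omega+\omega/z>\rho(T_{\gamma,\omega})$. If $\omega=1$, any zero with $|z|<r$ suffices. Unspecified entries of $B$ are zero.

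(a) Let $n\ge3$, $b_{i,i+1}=\tau$ and $b_{n1}=\sigma$. Then $F(r)$ is a cyclic permutation matrix, so $\rho(T_\gamma)=\tau$ by Lemma 2.4(c). Also $\widetilde D=I$. Define polynomials in $z$ by

$$f_0=1,\qquad f_1=\tau(\alpha-\beta z),\qquad f_m=\tau z(\alpha\tau f_{m-2}-\beta f_{m-1})\quad(m\ge2). \tag{3.8}$$

Substitution shows that $v_i=f_{n-i}(z)$ solves $v=\widetilde F(z)v$ whenever $\sigma y f_{n-1}(z)=1$.

At $z=r$, the recurrence has characteristic polynomial $p(\xi)=\xi^2+\beta\xi-\alpha\tau$. Since

$$p(-1)=2-\alpha(1+\tau)<0,\qquad p(0)<0,\qquad p(1)=\alpha(1-\tau)>0,$$

its roots satisfy $\xi_-<-1$ and $0<\xi_+<1$. Moreover, $p(f_1(r))=\alpha^2\tau(\tau-1)\ne0$. Hence $\xi_-^m$ occurs in $f_m(r)$ with a nonzero coefficient, and we can choose $n\ge3$ with $f_{n-1}(r)>1$. The function $\sigma yf_{n-1}(z)$ is zero at $z=0$ and exceeds one at $z=r$. It therefore equals one somewhere in $(0,r)$.

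(b) First let $\gamma<1$, so that $\sigma<1$. Take $n\ge3$, $b_{i,i-1}=\sigma$ and $b_{1n}=\tau$. Again $\rho(T_\gamma)=\tau$ and $\widetilde D=I$. Define $f_m$ by (3.8) with $(\tau,z)$ replaced by $(\sigma,y)$. Then $v_i=f_{i-1}$ solves $v=\widetilde F(z)v$ whenever $\tau zf_{n-1}=1$. Since $\sigma y(r)=1$, the argument of (a) applies.

Now let $\gamma=1$, so that $\sigma=1$ and $\alpha>1$. On a descending triple $(i,k,j)$, choose $B\ge0$ so that $F=F(r)$ has the entries

$$F_{ik}=F_{kj}=1,\qquad F_{ji}=1-\varepsilon,\qquad F_{jk}=\varepsilon .$$

This matrix is stochastic and irreducible, so $\rho(T_\gamma)=\tau$. Take $\alpha_{ik}=\alpha$ and $\alpha_{kj}=\alpha'>0$, with the other parameters zero. By (3.6), in the order $i,k,j$,

$$I-\widetilde F(r)=\begin{bmatrix}1&\alpha-1&-\alpha\\ -\alpha'(1-\varepsilon)&1-\alpha'\varepsilon\tau&\alpha'-1\\ \varepsilon-1&-\varepsilon&1\end{bmatrix}. \tag{3.9}$$

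Its determinant is $\alpha'\varepsilon(1-\tau)[1-\alpha(1-\varepsilon)]$. For small $\varepsilon>0$ this is negative, whereas $\det\widetilde D=1-\alpha'\varepsilon\tau>0$. So there is a zero in $(0,r)$. The choice $(i,k,j)=(3,2,1)$, $\alpha'=\alpha$ completes (b).

(c) We use matrices $B$ supported on two or three indices, and set unspecified parameters to zero.

For the Gauss-Seidel method at a blocked position, use (3.9) with $\alpha'=1$.

For the Gauss-Seidel method at a free position, take $b_{ik}=b_{ki}=\sqrt\tau$. Either $\alpha\tau=1$ and $\widetilde D$ is singular, or $\tau(1-\alpha)/(1-\alpha\tau)$ is an eigenvalue of $\widetilde T_1$. Its modulus exceeds $\tau$, because

$$(1-\alpha)^2-(1-\alpha\tau)^2=\alpha(1-\tau)[\alpha(1+\tau)-2]>0.$$

For the Jacobi method we have $\sigma=\tau$. Choose a third index $j$ and put $b_{ik}=b_{kj}=b_{ji}=\tau$. Then

$$\det(I-\widetilde F(z))=1-\tau^3z^2(\alpha-\beta z). \tag{3.10}$$

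This equals one at $z=0$ and $2-\alpha(1+\tau)<0$ at $z=-r$, so it vanishes in $(-r,0)$. □

By Theorem 3.4(a), the range that is safe for the superdiagonal pattern shrinks to $[0,1]$ as $\tau\to1$. For the first column this does not happen when $\gamma\le\omega<1$, as we now show. In the rest of this section, $P=P(\alpha)$. Define

$$d_i=|a_{i1}a_{1i}|,\qquad \beta_i=\frac{1-\omega}{3-\omega}\cdot\frac{1-d_i}{1+d_i}\qquad(2\le i\le n), \tag{3.11}$$

and, for $2\le i,j\le n$ and $r>0$,

$$\begin{aligned}R_{ij}(z)&=c_{ij}b_{ij}+b_{i1}b_{1j}\,[(1-\alpha_i)yz+\alpha_ic_{ij}],\\ G_{ij}(r)&=c_{ij}(r)|b_{ij}|+r\,y(r)|b_{i1}b_{1j}|.\end{aligned} \tag{3.12}$$

**Lemma 3.5.** *We have $\det(I-\widetilde F(z))=\det(I-R(z))$. Let $x>0$ and $x'=(x_2,\dots,x_n)^T$. Each of the relations $F(r)x\le x$, $F(r)x<x$, $F(r)x=x$ implies the same relation between $G(r)x'$ and $x'$. If $A$ is irreducible, so is $G(r)$.*

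*Proof.* The matrix $I-R(z)$ is the Schur complement of the $(1,1)$ entry of $I-\widetilde F(z)$, and this entry is one. The relations follow by substituting the first row of the relation for $F(r)x$ into the other rows. Finally, each passage $i\to1\to j$ in the graph of $A$ gives $G_{ij}(r)>0$. □

**Lemma 3.6.** *Let $0\le\gamma\le\omega<1$, $\omega>0$, $d_i<1$ and $0\le\alpha_i\le1+\beta_i$ for all $i$. Suppose that $F(r)x\le x$ for some $r\ge1$ and $x>0$, and put $\lambda=1-\omega+\omega/r$. Then $\widetilde T_{\gamma,\omega}$ is defined, and each of its eigenvalues $\mu\ne\lambda$ satisfies $|\mu|<\lambda$.*

*Proof.* We have $0<\beta_i<(1-d_i)/3$, so $\alpha_id_i<1$ and $\widetilde D$ is nonsingular.

Suppose that $\mu\ne\lambda$ is an eigenvalue with $|\mu|\ge\lambda$. By (2.2), (2.4) and Lemma 3.5, $R(z)$ has the eigenvalue one at $z=\omega/(\mu-1+\omega)$. We obtain a contradiction by proving

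$$\Phi_i:=\sum_{j=2}^n|R_{ij}(z)|x_j<x_i\qquad(2\le i\le n). \tag{3.13}$$

Write $z=r(1-e)$, where $e\ne0$, and put $\varepsilon=(1-\omega)/\lambda\in[1-\omega,1)$. Then $\mu=\lambda(1-\varepsilon e)/(1-e)$. The inequality $|\mu|\ge\lambda$ therefore gives $2\operatorname{Re}e\ge(1+\varepsilon)|e|^2$. Hence there is an $s>0$ with

$$\operatorname{Re}e=(2-\omega)s,\qquad |e|^2\le2s. \tag{3.14}$$

Put $\bar y=y(r)$, so that $1\le\bar y\le r$. Then $y=\bar y(1-\theta e)$, where $\theta=(1-\gamma)r/\bar y$. Since $\gamma\le\omega$, we have $1-\omega\le\theta\le1$. For $1-\omega\le t\le1$, (3.14) yields

$$|1-te|^2\le1-2st(2-\omega-t)\le1-2(1-\omega)s.$$

Consequently $(1-\omega)s\le1/2$, and

$$|z|\le\kappa r,\qquad |y|\le\kappa\bar y,\qquad \kappa=1-(1-\omega)s<1. \tag{3.15}$$

Fix $i$ and write $G=G(r)$. With $z$ held fixed, $\Phi_i$ is a convex function of $\alpha_i$, so it suffices to prove (3.13) at the two endpoints. At $\alpha_i=0$, (3.15) gives $|R_{ij}|\le\kappa G_{ij}$, and Lemma 3.5 gives $\Phi_i\le\kappa x_i$.

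Now let $\alpha=\alpha_i=1+\beta$, where $\beta=\beta_i$, and put $d=d_i$. The bracket in (3.12) equals $y(\alpha-\beta z)$ for $j<i$ and $z(\alpha-\beta y)$ for $j>i$. Both $(\alpha-\beta z)/r$ and $(\alpha-\beta y)/\bar y$ have the form $g+\beta te$, with $-1\le g\le1$ and $0\le t\le1$. By (3.14) and the inequality $\sqrt{1+2a}\le1+a$, their moduli are at most $1+\beta(2-\omega+\beta)s$. Together with (3.15), this gives

$$|R_{ij}|\le(1-\eta s)G_{ij}\quad(j\ne i),\qquad \eta=1-\omega-\beta(2-\omega+\beta). \tag{3.16}$$

For the diagonal entry, put $u=(1-e)(1-\theta e)$. Then $|u|\le1$ and $1-u=e+\theta e(1-e)$, so

$$\operatorname{Re}(1-u)\le2(3-\omega)s,\qquad |1-u|^2\le4|e|^2\le8s.$$

Thus $|\alpha-\beta u|=|1+\beta(1-u)|\le1+2\beta(3-\omega+2\beta)s$. Let $p=G_{ii}=dr\bar y$, which lies in $[d,1]$. Then

$$|R_{ii}|=d\,|\alpha-\beta r\bar yu|\le d+2d\beta(3-\omega+2\beta)s+\beta(p-d). \tag{3.17}$$

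We have $\beta<1/3<1-\eta s$ and $\sum_{j\ne i}G_{ij}x_j\le(1-p)x_i$. Combining (3.16) and (3.17), we obtain

$$\begin{aligned}\Phi_i/x_i&\le1-s\,[(1-d)\eta-2d\beta(3-\omega+2\beta)]\\ &=1-s\beta\,[(1-d)(1-\beta)-4d\beta].\end{aligned}$$

The equality uses $(1-d)(1-\omega)=\beta(3-\omega)(1+d)$. Finally,

$$4d\beta\le\frac{4d(1-d)}{3(1+d)}\le\frac23(1-d)<(1-d)(1-\beta).$$

This proves (3.13). Hence $\rho(R(z))<1$, which is the required contradiction. □

Our second main result extends [6, Theorem 3.3].

**Theorem 3.7.** *Let $A$ be an irreducible $Z$-matrix with unit diagonal and $a_{i1}a_{1i}<1$ for $2\le i\le n$. Let $0\le\gamma<1$, $0<\omega\le1$, $\alpha_i\ge0$ and $P(\alpha)\ne I$. If*

$$\gamma\le\omega\quad\text{and}\quad\alpha_i\le1+\frac{1-\omega}{3-\omega}\cdot\frac{1-a_{i1}a_{1i}}{1+a_{i1}a_{1i}}\quad(2\le i\le n), \tag{3.18}$$

*then*

(a) *$\rho(\widetilde T_{\gamma,\omega})<\rho(T_{\gamma,\omega})$ if $\rho(T_{\gamma,\omega})<1$;*

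(b) *$\rho(\widetilde T_{\gamma,\omega})=1$ if $\rho(T_{\gamma,\omega})=1$;*

(c) *$\rho(\widetilde T_{\gamma,\omega})>\rho(T_{\gamma,\omega})$ if $\rho(T_{\gamma,\omega})>1$.*

*In (a), condition (3.18) may be replaced by $\alpha_i<2/(1+\rho(T_\gamma))$ for all $i$. In (c), it may be replaced by the weaker condition $\alpha_ia_{i1}a_{1i}<1$ for all $i$.*

*Proof.* Put $r=1/\tau_A$, $\bar y=y(r)$, $G=G(r)$ and $\lambda=\rho(T_{\gamma,\omega})=1-\omega+\omega/r$. By Lemmas 2.3 and 2.4, $F(r)x=x$ for some $x>0$. By Lemma 3.5, $G$ is irreducible and $\rho(G)=1$. Since $P(\alpha)\ne I$ and $A$ is irreducible, there are $i_0,j_0\ge2$ with $\alpha_{i_0}b_{i_01}b_{1j_0}>0$.

(a) All positions of the first column are free. Thus Theorem 3.3 proves the assertion under the alternative condition, and also under (3.18) when $\omega=1$.

Let (3.18) hold with $\omega<1$. By Lemma 3.6, we only need to show that $\lambda$ is not an eigenvalue, that is, that $I-R(r)$ is nonsingular. Here $r>1$ and $\bar y>1$. At $z=r$, the bracket in (3.12) is

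$$r\bar y\,[1-\alpha_i(1-h)],\qquad h=c_{ij}(r)/(r\bar y)\in(0,1).$$

Since $\alpha_i<2$, we have $|R(r)|\le G$, with strict inequality at $(i_0,j_0)$. Lemma 2.3(b) gives $\rho(R(r))<1$.

(b) Here $r=1$ and $R(1)=G$, so one is an eigenvalue of $\widetilde T_{\gamma,\omega}$. For $\omega<1$, apply Lemma 3.6. For $\omega=1$, condition (3.18) says that $\alpha_i\le1$, and the result follows by letting $\omega\to1$ from below.

(c) Assume only that $\alpha_id_i<1$ for all $i$. Here $r<1$ and $\bar y<1$. The bracket in (3.12) equals $yz+\alpha_i(c_{ij}-yz)$, and $c_{ij}\ge yz$ for $0\le z\le r$. Hence $R(z)\ge0$ on this interval. Moreover, $R(r)\ge G$ with strict inequality at $(i_0,j_0)$, so $\rho(R(r))>1$.

On the other hand, $R(0)$ is lower triangular with diagonal entries $\alpha_id_i<1$. Thus $\rho(R(z))=1$ for some $z\in(0,r)$, and $1-\omega+\omega/z>\lambda$ is an eigenvalue of $\widetilde T_{\gamma,\omega}$. □

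The enlarged range contains parameters that are better than all the earlier ones.

**Theorem 3.8.** *Let $A$ be an irreducible nonsingular $M$-matrix with unit diagonal, and let $n\ge3$, $0\le\gamma<1$ and $0<\omega<1$. There is a $\delta>0$ such that every common value $\alpha_2=\dots=\alpha_n\in(1,1+\delta)$ gives a strictly smaller $\rho(\widetilde T_{\gamma,\omega})$ than every choice in $[0,1]^{n-1}$.*

*Proof.* We have $d_i\le\rho(B^2)<1$. Let $R^1(z)$ denote $R(z)$ with all parameters equal to one. Its entries are $c_{ij}(z)(b_{ij}+b_{i1}b_{1j})$, and for $z>0$ it is irreducible of order at least two. As in Lemma 2.4, $\rho(R^1(z))$ is strictly increasing and unbounded. Lemmas 2.3(c) and 3.5 give $\rho(R^1(1))=\rho(G(1))<1$. Hence $\rho(R^1(r_1))=1$ for a unique $r_1>1$. Put $\lambda_1=1-\omega+\omega/r_1$.

For parameters in $[0,1]$, we have $R(z)\ge0$ for $z\ge0$, $\rho(R(0))<1$, and $R(r_1)\ge R^1(r_1)$. So $\det(I-R(z))$ has a zero in $(0,r_1]$, and $\rho(\widetilde T_{\gamma,\omega})\ge\lambda_1$.

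When all parameters equal one, the inequality $|R^1(z)|\le R^1(|z|)$ excludes zeros with $|z|<r_1$. Since $\omega<1$, it follows from (2.2) that all eigenvalues of $\widetilde T_{\gamma,\omega}$ other than $\lambda_1$ have modulus less than $\lambda_1$.

Now let all parameters have a common value $\alpha$. Near $(z,\alpha)=(r_1,1)$, the simple eigenvalue one of $R^1(r_1)$ continues to a real analytic eigenvalue $\pi(z,\alpha)$ of $R$. At that point $\partial_zR\ge0$ and

$$\partial_\alpha R=\big(b_{i1}b_{1j}(c_{ij}-yz)\big)\le0,$$

and neither matrix is zero. The left and right eigenvectors are positive, so $\partial_z\pi>0$ and $\partial_\alpha\pi<0$. Thus $r_1$ is a simple zero of the determinant, and it moves to the right as $\alpha$ increases through one.

The simple eigenvalue $\lambda_1$ therefore decreases. By continuity, the other eigenvalues remain of modulus less than $\lambda_1$ for $\alpha$ close to one. □

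## 4. AOR Method for $H$-Matrices

Lemmas 3.2 and 3.6 do not use the signs of the entries of $A$. They give convergence theorems with explicit rates.

**Theorem 4.1.** *Let $A$ be a complex $H$-matrix with unit diagonal, let $0\le\gamma\le1$, and choose $\tau\in(0,1)$ with $\tau\ge\tau_A$. For any pattern $E$, if $0\le\alpha_{ik}\le\alpha^*_{ik}(\tau)$ on $E$, then $\widetilde T_{\gamma,\omega}$ is defined and*

$$\rho(\widetilde T_{\gamma,\omega})\le|1-\omega|+\omega\tau\qquad(\omega>0).$$

*In particular, the preconditioned method converges for $0<\omega<2/(1+\tau)$.*

*Proof.* Combine Lemma 3.2 with (2.2). □

The restriction on $\omega$ has the familiar form from the unpreconditioned theory of $H$-matrices. At free positions, the elimination parameters obey the same bound.

**Theorem 4.2.** *Let $A$ be a complex $H$-matrix with unit diagonal and let $P=P(\alpha)$. If $0\le\gamma\le\omega<1$, $\omega>0$ and $0\le\alpha_i\le1+\beta_i$ for all $i$, with $\beta_i$ as in (3.11), then*

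$$\rho(\widetilde T_{\gamma,\omega})\le1-\omega+\omega\tau_A<1.$$

*Proof.* We have $d_i\le\rho(|B|^2)<1$ and $\tau_A<1$. Let $r\ge1$ satisfy $r\tau_A<1$. Lemmas 2.3(c) and 2.4(a) give an $x>0$ with $F(r)x<x$. By Lemma 3.6, $\rho(\widetilde T_{\gamma,\omega})\le1-\omega+\omega/r$. Let $1/r$ decrease to $\tau_A$. □

The proof of [6, Theorem 4.4] requires $P(\alpha)A$ to be an $H$-matrix. Example 5.2 shows that Theorem 4.2 also covers cases in which it is not.

## 5. Numerical Examples

The values below are obtained from the displayed polynomials and rounded to four decimals.

**Example 5.1.** Let $n=3$ and $a_{ij}=-0.4$ for $i\ne j$. Use the Gauss-Seidel method with $P(\alpha)$ and $\alpha_2=\alpha_3=\alpha$. With $q=\alpha+(1-\alpha)z$,

$$\det(I-R(z))=(1-0.16q)^2-0.56z(0.4+0.16q).$$

Theorem 3.3 allows $\alpha\le2/(1+\tau)\approx1.2169$. Table 1 shows the gain from passing beyond one.

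*Table 1: Spectral radii for Example 5.1.*

| $\alpha$ | Polynomial for the nonzero eigenvalues | $\rho(\widetilde T_{1,1})$ |
|---|---|---|
| 0 | $125\nu^2-68\nu-8$ | 0.6435 |
| 1 | $9\nu-4$ | 0.4444 |
| 1.2 | $10201\nu^2-4372\nu+296$ | 0.3443 |

**Example 5.2.** Let $n=3$ and $b_{12}=b_{23}=b_{31}=t>0$, with the other entries of $B$ zero. Take $\gamma=0$ and $\alpha_3=\alpha$. By (3.10), the eigenvalues of $\widetilde T_0$ are the roots of

$$\nu^3-\alpha t^3\nu+(\alpha-1)t^3. \tag{5.1}$$

Let $t^3=0.9$ and $\omega=1/2$. For $\alpha>1$, the matrix $P(\alpha)A$ is not a $Z$-matrix. It is an $H$-matrix only when $t^3(2\alpha-1)<1$, that is, when $\alpha<19/18$. Theorems 3.7 and 4.2 apply up to $\alpha=1.2$. For $\alpha=0,\ 1,\ 1.2$, the values of $\rho(\widetilde T_{0,1/2})$ are $0.9827,\ 0.9743,\ 0.9715$.

For $t=1$, the polynomial (5.1) factors as $(\nu-1)(\nu^2+\nu+1-\alpha)$. Its negative root gives an eigenvalue of $\widetilde T_{0,\omega}$ below $-1$ when

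$$\alpha>1+\frac{2(1-\omega)(2-\omega)}{\omega^2}.$$

Conclusion (b) of Theorem 3.7 then fails. Thus the factor $1-\omega$ in (3.18) has the correct order as $\omega\to1$.

**Remark 5.3.** For the first-column preconditioner, Theorems 3.3 and 3.4(c) give the exact upper bound on the parameters, in terms of $\tau$, for the Gauss-Seidel method and for the Jacobi method with $n\ge3$. For other pairs $(\gamma,\omega)$, we do not claim that the ranges in Theorem 3.7 are the largest possible. Theorem 3.8 does not determine the minimizing parameters.
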